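# The nonsingular smoothing assumption for piecewise affine equations is decidable only up to dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the trust region method of Tong, Li and Qi assumes bounded level sets and a smoothing function with nonsingular Jacobians. We show that a piecewise affine map of $\mathbb R^n$ meets these assumptions for all starting points if and only if it is proper and its fibres are nonempty and contractible. For rational data, this property is decidable when $n\le4$ and undecidable for each $n\ge5$. The case $n=5$ uses a recent preprint on the contractibility of 2-complexes. For a prescribed starting point, the assumptions are undecidable even for linear complementarity problems, the dimension being part of the input. Each undecidable class contains equations that satisfy the assumptions, but for which the inverse Jacobians of all smooth approximations with error at most one exceed any given computable function of the input size.

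*Keywords:* Semismooth equation; Smoothing function; Linear complementarity problem; Undecidability

## 1. Introduction

A continuous map $H:\mathbb R^n\to\mathbb R^n$ is piecewise affine if it is affine on each of finitely many polyhedra covering $\mathbb R^n$. Such maps are semismooth [20], and
$$H(z)=0 \tag{1.1}$$
is then a semismooth equation of the simplest kind. For example, the linear complementarity problem (LCP) with data $M,q$ is (1.1) with
$$H(z)=\min\{z,\,Mz+q\}. \tag{1.2}$$

A smoothing function of $H$ is a family of $C^1$ maps $H^\varepsilon$ such that, for some constant $\mu$,
$$\|H^\varepsilon(z)-H(z)\|\le\mu\varepsilon\qquad(z\in\mathbb R^n,\ \varepsilon>0). \tag{1.3}$$
It is Jacobian consistent [5] if $\operatorname{dist}(\nabla H^\varepsilon(z),\partial_CH(z))\to0$ as $\varepsilon\to0$ for each $z$. Here $\partial_CH=\partial H_1\times\cdots\times\partial H_n$ is the product of the Clarke gradients.

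Tong, Li and Qi [24] solve (1.1) by applying trust region steps and backtracking to $\frac12\|H^\varepsilon\|^2$. For a starting point $z_0$ and a parameter $\alpha\in(0,\frac12)$, their hypotheses are as follows.

**Assumption 1.** The set $L_0=\{z:\|H(z)\|\le\frac{2-\alpha}{1-2\alpha}\|H(z_0)\|\}$ is bounded.

**Assumption 2.** $\nabla H^\varepsilon$ is nonsingular on $L_0$ for all $\varepsilon>0$.

**Assumption 3.** At the solution $z^*$ under consideration, $\partial_CH(z^*)$ contains no singular matrix.

The first two give global convergence, and the third gives superlinear convergence. Jacobian consistency makes the update of $\varepsilon$ well defined. For conditions that imply the assumptions, [24] refers to Chen, Qi and Sun [5], whose conditions for nonsingularity are of $P_0$ type. We ask how far such conditions can be widened. Can one recognize the equations for which *some* smoothing function satisfies the assumptions? If one exists, can its conditioning be bounded in terms of the data?

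The closest result in optimization is due to Gowda and Sznajder [11]: compact fibres of limits of injective maps are connected. In topology, Grunert, Kühnel and Rote [13] showed that regularity of a vertex of a piecewise linear function is a homological matter up to dimension four and is undecidable in high dimensions. That question concerns one given scalar function, whereas ours ranges over all approximations of a map. Franek and Krčál [10] proved that robust solvability is undecidable for certain underdetermined systems. Our examples are square and have a unique, regular solution.

Call $H$ *admissible* if Assumptions 1 and 2 hold for every $z_0$ with one smoothing function. Equivalently, $H$ is proper and has a smoothing function whose Jacobians are nonsingular everywhere. We prove three results.

1. A proper piecewise affine map is admissible exactly when its fibres are nonempty and contractible. For rational data, this is decidable if and only if $n\le4$.
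2. No algorithm decides from rational $M,q,z_0$, of arbitrary dimension, whether (1.2) has a smoothing function satisfying Assumptions 1–3.
3. For admissible maps with $n\le4$, the best attainable bound on inverse Jacobians, at a given accuracy and on a given level set, is at most a computable function of the input size. There is no such function for any $n\ge5$, or for LCPs that satisfy Assumptions 1–3.

For $n\ge6$ and for LCPs, the negative results remain true when Jacobian consistency is also required. These cases rest on the group-theoretic form of Novikov's theorem [6,26]. Only the case $n=5$ uses the recent preprint [25].

Deriving noncomputable geometric bounds from undecidability is an idea of Nabutovsky [19]. Encoding a piecewise affine formula as an LCP is also standard; see [12]. The difficulty with that encoding is that Assumption 2 must hold at points where the auxiliary equations are violated. Our construction therefore has to tolerate an independent error in every operation of the formula.

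Section 2 characterizes admissible maps and treats $n\le4$. Section 3 constructs the examples, Section 4 smooths them, and Section 5 proves the lower bounds.

Norms are Euclidean unless stated otherwise, $\nabla$ denotes a gradient or a Jacobian, and $u^+=\max\{u,0\}$. We put $L(c)=\{z:\|H(z)\|\le c\}$. Inputs to algorithms are rational, and $|H|$ is the bit length of the description of $H$. PL means piecewise linear, and acyclic refers to integral homology.

## 2. Admissible equations

In this section, we describe the admissible maps and recognize them when $n\le4$. We use three known facts.

**(F1)** For $n\ne4$, a proper map $\mathbb R^n\to\mathbb R^n$ whose fibres are nonempty contractible polyhedra is a uniform limit of homeomorphisms [21]. For $n=3$, see also [1].

**(F2)** For $n\neq4$, every homeomorphism of $\mathbb R^n$ is a uniform limit of diffeomorphisms. See [18] for $n\le3$, and [8,14] with the account in [17] for $n\ge5$. The same is true of PL homeomorphisms of $\mathbb R^4$ [3,18].

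**(F3)** Let $H$ be proper and piecewise affine, and let $Q$ be $\mathbb R^n$ or a cube. There are locally finite triangulations making $H:H^{-1}(Q)\to Q$ simplicial, with the mesh of $Q$ as small as desired. For a simplex $\sigma\not\subset\partial Q$, let $D(\sigma)$ be its barycentric dual cell and put $E(\sigma)=H^{-1}(D(\sigma))$. The fibres over the relative interior of $\sigma$ are homeomorphic to each other. If $E(\sigma)$ is nonempty, it is a compact PL manifold of dimension $n-\dim\sigma$ with boundary $\bigcup_{\sigma'\supsetneq\sigma}E(\sigma')$. It deformation retracts onto the fibre over the barycentre of $\sigma$ [7, Section 5].

A PL homeomorphism between the boundaries of two PL balls extends over the balls by coning. Consequently, if all $E(\sigma')$ with $\sigma'\supsetneq\sigma$ are balls, then $\partial E(\sigma)$ is PL homeomorphic to the sphere $\partial D(\sigma)$. We also recall that compact contractible PL manifolds of dimension at most three are balls [16].

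In dimension four, we avoid the PL Schoenflies problem by a cancellation argument in the manner of Mazur [15].

**Lemma 2.1.** *A proper piecewise affine map $H:\mathbb R^4\to\mathbb R^4$ with nonempty contractible fibres is a uniform limit of PL homeomorphisms.*

**Proof.** First consider any compact region $E\subset\mathbb R^4$ bounded by a PL 3-sphere $S$. Alexander's theorem, applied in vertex links, shows that $S$ is locally flat. Thus $E$ and the closure $E^*$ of $S^4\setminus E$ are PL manifolds.

Fix a 3-ball $\beta\subset S$. Removing the interior of a thin two-sided collar on $\beta$ from $S^4$ leaves a PL ball, and this ball is the boundary connected sum of $E$ and $E^*$. Removing only the half of the collar in $E$ leaves a PL ball that contains $E^*$ and whose boundary meets $E^*$ in $\beta$. Hence a copy of $E^*$, with either orientation, can be placed outside $E$ in any neighbourhood of a given point of $S$, so as to meet $E$ in a 3-ball. With the appropriate orientation, its union with $E$ is a PL ball.

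Now apply (F3) with $Q=\mathbb R^4$ and mesh at most $\eta$. All $E(\sigma)$ with $\dim\sigma\ge1$ are balls, so $E(a)$ is bounded by a PL 3-sphere for each vertex $a$. Choose a neighbouring vertex $a'$ with $\|a'\|>\|a\|$. This is possible because $a$ is interior to the convex hull of its neighbours.

Treat the vertices in order of increasing norm. At the turn of $a$, apply the preceding construction to the current cell $E(a)$, near an interior point of the wall $E(aa')$. Transfer the small copy from $E(a')$ to $E(a)$. Then $E(a)$ becomes a ball. In the wall, one interior 3-ball is replaced by another with the same boundary. So the wall remains a ball, and $E(a')$ remains bounded by a PL 3-sphere.

No cell changes after its own turn. The final cells are therefore balls with the same incidences as the dual cells, and the final cell of $a$ lies in $H^{-1}(D(a)\cup D(a'))$. Coning gives a PL homeomorphism that maps each final cell onto the corresponding dual cell. It differs from $H$ by at most $3\eta$. □

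**Theorem 2.1.** *A proper piecewise affine map $H:\mathbb R^n\to\mathbb R^n$ is admissible if and only if every fibre is nonempty and contractible.*

**Proof.** Sufficiency follows from (F1), (F2) and Lemma 2.1: take for $H^\varepsilon$ a diffeomorphism within $\varepsilon$ of $H$.

Conversely, each $H^\varepsilon$ is a proper local diffeomorphism, and hence a diffeomorphism by Hadamard's theorem. As $\varepsilon\to0$, the points $(H^\varepsilon)^{-1}(y)$ accumulate in $F=H^{-1}(y)$, so $F\ne\emptyset$. The compact polyhedron $F$ is a retract of some neighbourhood. For small $\varepsilon$, that neighbourhood contains the topological ball $\{z:\|H^\varepsilon(z)-y\|\le\mu\varepsilon\}$, which contains $F$. Thus $F$ is a retract of a ball. □

**Theorem 2.2.** *For $n\le4$, admissibility of a rational piecewise affine map is decidable. Moreover, there is a computable function $\Phi$ with the following property. For each admissible $H$ with $n\le 4$ and each integer $j\ge1$, some smooth map $G$ satisfies*
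$$\|G-H\|\le1/j,\qquad\|\nabla G^{-1}\|\le\Phi(|H|,j)\qquad\text{on }L(j).$$

**Proof.** Properness is decidable by quantifier elimination [2]. By cylindrical decomposition, compute a cube $Q$ such that every fibre is homeomorphic to a fibre over an interior point of $Q$. Triangulate as in (F3). Test whether $E(\sigma)$ is a ball for every $\sigma\not\subset\partial Q$ with $n-\dim\sigma\le3$. The test is effective because the 3-sphere can be recognized [23].

By Theorem 2.1, an admissible map passes the test. Suppose that $H$ passes. Then every fibre over the interior of $Q$ is nonempty and contractible, except possibly over vertices when $n=4$. For such a vertex $a$, the region $E(a)\subset\mathbb R^4$ is bounded by a PL 3-sphere. It is simply connected by van Kampen's theorem and acyclic by Alexander duality. So the remaining fibres are contractible too, and $H$ is admissible.

For admissible $H$, approximation in $C^1$ on $L(j)$ gives a rational polynomial map $G$ within $1/j$ of $H$ whose Jacobian is nonsingular there. Enumeration and quantifier elimination find such a map, together with an integer bound on its inverse Jacobian. Take the maximum of these bounds over the finitely many admissible inputs of the given length. □

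Assumption 3 can be checked by quantifier elimination, so adding it does not affect decidability.

## 3. Construction

In this section, we associate equations with polyhedra. Let $m\in\{5,6\}$. Write points of $\mathbb R^m$ as $v=(x,t)$ with $t\in\mathbb R$, and let $e$ be the unit vector in the $t$ direction.

A *test polyhedron* is a compact acyclic rational polyhedron $P\subset\mathbb R^m$ with $\dim P\le m-3$, $0\in P$ and $P\setminus\{0\}\subset\{t>0\}$. It is contractible if and only if it is simply connected.

**Lemma 3.1.** *For $m=5$ and for $m=6$, contractibility of test polyhedra is undecidable.*

**Proof.** The conditions on the position of $P$ can always be met by a rational affine change of coordinates.

By [25], contractibility of finite 2-dimensional simplicial complexes is undecidable. Homology is computable, so this remains true for acyclic complexes. Placing the vertices on the moment curve embeds such a complex in $\mathbb R^5$.

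For $m=6$, we use the fact that triviality is undecidable for a computable sequence of finite presentations of groups with $H_1=H_2=0$ [6,26]. By Hopf's theorem, the second homology of each presentation complex has a basis represented by spheres. Find such spheres by exhaustive search and attach 3-cells along them. This gives an acyclic simplicial complex $Y$ with $\dim Y\le3$ and the same fundamental group.

Map $Y$ linearly on simplices into $\mathbb R^6$, with vertices on the moment curve. Any seven vertices are affinely independent, so this map $f$ is injective outside a finite set. After subdivision, choose a tree $T\subset Y$ containing that set. Attach to $f(Y)$ the cone over the graph $f(T)$ from a generic rational point. An edge and a simplex span an affine subspace of dimension at most five, so the cone is embedded and meets $f(Y)$ only in its base. The union is homotopy equivalent to $f(Y)/f(T)\cong Y/T\simeq Y$. □

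Fix $\alpha$ and an integer $\rho\ge13(2-\alpha)/(1-2\alpha)$. Let $C_1,\dots,C_s$ be the simplices of a triangulation of $P$, and put $C_0=\{t\le0\}$. For $i\ge1$, the distance to $C_i$ in the maximum norm has the form $d_i=\max_j\ell_{ij}$, with finitely many computable affine functions $\ell_{ij}$. Put
$$d_0=\ell_{01}=t,\qquad d=\min_{0\le i\le s}d_i .$$
Represent this formula by a binary tree that first forms each $d_i$ and then their minimum. Let $k$ be its number of max and min gates, and set
$$b=k(\rho+2)+21 .$$

Call a number *critical* if, as a constant function, it is a convex combination of some $\ell_{ij}$ with affinely independent gradients. There are finitely many critical numbers. Dilating $P$ by $\lambda$ replaces $\ell_{ij}(v)$ by $\lambda\ell_{ij}(v/\lambda)$. This multiplies the critical numbers by $\lambda$ and leaves $b$ unchanged. After a sufficiently large dilation, found by linear programming, we have:

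**(P1)** No critical number lies in $(0,20b]$.

**(P2)** Any of the convex sets $\{d_i<20b\}$ have a common point only if the corresponding $C_i$ do.

By (P2) and the nerve lemma, the inclusion of $C_0\cup P$ into $U=\{d<20b\}$ is a homotopy equivalence.

Let $K$ be the closed $21b$-neighbourhood of $P$ in the maximum norm. Choose an integer $R$ with $K\subset\{\|v\|<R-1\}$, and put $N=R+1$. Define
$$\varphi(u)=(u-N)^+-(-N-u)^+,\qquad \chi(u)=(u-10b)^+-(u-10b-20)^+,$$
$$h(v)=\bigl(\varphi(x_1)+1,\ \dots,\ \varphi(x_{m-1})+1,\ \varphi(t)+10+\chi(d(v))\bigr). \tag{3.1}$$

To express $h$ by an LCP, give each gate a variable $w_j$ and assign to each node of the tree an affine function of $(v,w)$. The leaves carry the $\ell_{ij}$. Suppose that gate $j$ has inputs $a,a'$.

- For a max gate, put $u_j=a-a'$ and assign the value $a'+w_j$.
- For a min gate, put $u_j=a'-a$ and assign the value $a'-w_j$.

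If $w_j=u_j^+$ for all gates, the root has value $d(v)$.

For $m=6$, introduce 14 further gates, one for each positive part occurring in (3.1) through $\varphi$ and $\chi$. For such a gate, $u_j$ is the argument of the positive part, with $d(v)$ replaced by the root value. Let $F_i(w)$ be $h_i$ with these positive parts replaced by their variables. The gates can be ordered so that each $u_j$ depends only on $v$ and earlier variables.

We consider three types of equations.

**(I)** $m=n=5$, $z=v$ and $H=h$.

**(II)** $m=6\le n$, $z=(v,w)$ with $w\in\mathbb R^{n-6}$, and $H(z)=(h(v),w)$.

**(III)** $m=6$, $z=(v+(N+4\rho+32)\mathbf 1,\ w)$, and $H$ is (1.2) with
$$Mz+q=\bigl(F_1,\dots,F_6,\ (w_j-u_j)_j\bigr).$$

In type III, the component of $H$ belonging to gate $j$ is $w_j-u_j^+$. In each type, $z$ determines $v$ by a nonexpansive projection. Let $z(v)$ be the continuous lift of $v$, with $w=0$ in type II and all $w_j=u_j^+$ in type III. Put $v^*=(-N-1,\dots,-N-1,-N-10)$.

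We also need perturbed versions of $d$. Let $p_0(u)=u^+$. For $0<\varepsilon\le1$, fix a smooth convex function $p_\varepsilon$ equal to $u^+$ for $|u|\ge\varepsilon$. Then $0\le p_\varepsilon'\le1$ and $0\le p_\varepsilon-p_0\le\varepsilon$. Given $\varepsilon\in[0,1]$ and constants $|r_j|\le\rho+1$, solve
$$w_j=p_\varepsilon(u_j)+r_j \tag{3.2}$$
from the leaves upwards. The resulting root value $\tilde d(v)$ is called a *perturbed distance*. Each gate adds an error of at most $\rho+2$, so
$$|\tilde d-d|\le b. \tag{3.3}$$
The same estimate holds at the node of each $d_i$.

**Lemma 3.2.** *In each type, $L(\rho)$ is bounded and $\|H(z(v))\|=\|h(v)\|$. The only zero of $H$ is $z(v^*)$, and Assumption 3 holds there. In types I and II, $H$ is proper. Finally,*
$$\|H(z)\|\le4\ \Rightarrow\ t<0,\qquad\qquad \|H(z)\|\le13\ \Rightarrow\ d(v)<12b. \tag{3.4}$$

**Proof.** The map $h$ differs from the identity by a bounded map. Its only zero is $v^*$, and it is a translation near that point. This proves all assertions for types I and II except (3.4).

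In type III, suppose that all gate components of $H(z)$ have modulus at most $\rho$. Since $\varphi(u)\le u+N$, we have $F_i\le v_i+N+30+4\rho$. Hence
$$z_i-F_i\ge2,\qquad H_i(z)=F_i\qquad(i\le6). \tag{3.5}$$
On $L(\rho)$, this bounds each $\varphi(v_i)$, then $v$, and then $w$. It also gives $H(z(v))=(h(v),0)$ and uniqueness of the zero.

Let $V\in\partial_CH(z(v^*))$ and $V\xi=0$. The arguments of the 14 outer gates are nonzero at this point, and the positive ones are exactly $-N-v_i$. The rows of these gates and the first six rows therefore force the $v$ part of $\xi$ to vanish. The gate rows are triangular in $w$ with unit diagonal, so $\xi=0$.

In type III, the quantity $\varphi(t)+10+\chi(\tilde d(v))$ at a point of $L(13)$ is a signed sum of five components of $H(z)$. Here $\tilde d$ is the perturbed distance with $\varepsilon=0$ and $r_j=w_j-u_j^+$. In the other types take $\tilde d=d$, so that this quantity is $H_m(z)$. In all cases it is at most $\sqrt5\,\|H(z)\|$. Now (3.4) follows from $4\sqrt5<10$, $13\sqrt5<30$ and (3.3). □

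We take $z_0=z(0)$. Then $10<\|H(z_0)\|<11$, so
$$L(13)\subset L_0\subset L(\rho). \tag{3.6}$$

## 4. Existence of smoothing functions

In this section, $P$ is contractible, and we show that Assumption 2 can be met. For $d(v)>0$, put
$$I(v)=\bigl\{(i,j):\ \ell_{ij}(v)\ge\min\{d(v),b\},\ \ d_i(v)\le20b\bigr\}.$$

**Lemma 4.1.** *There are a constant $c_0>0$ and a smooth vector field $X_0$ on $\{d>0\}$ such that $\|X_0\|\le1$, $X_0=e$ outside $K$, and*
$$X_0(v)\cdot\nabla\ell_{ij}\ge c_0\qquad\text{for }(i,j)\in I(v).$$
*For every perturbed distance with $\varepsilon>0$, we have $X_0\cdot\nabla\tilde d>0$ wherever $2b\le\tilde d\le18b$.*

**Proof.** For $(i,j)\in I(v)$, the value $\ell_{ij}(v)$ lies in $(0,20b]$. By Carathéodory's theorem and (P1), the convex hull of the corresponding gradients omits zero. Some unit vector therefore has positive inner product with all of them.

Fix one such vector for each of the finitely many index sets that occur, choosing $e$ when $I(v)\subset\{(0,1)\}$. This last case holds at distance greater than $20b$ from $P$. Since $I(v')\subset I(v)$ for $v'$ near $v$, a fine partition of unity gives $X_0$.

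The gradient of a perturbed gate is a convex combination of the gradients of its inputs. An input with positive weight differs from the gate's value by at most $\rho+2$. Thus $\nabla\tilde d(v)$ is a convex combination of gradients $\nabla\ell_{ij}$ for which $\ell_{ij}(v)$ and the perturbed value of $d_i(v)$ are both within $b$ of $\tilde d(v)$. If $2b\le\tilde d(v)\le18b$, all these pairs lie in $I(v)$. □

Let $\hat d$ be the perturbed distance with $\varepsilon=1$ and all $r_j=0$.

**Lemma 4.2.** *Let $f$ be $d$ or $\hat d$, and let $2b\le c\le18b$. Let $Z$ be the cube $[-N,N]^m$ or the cylinder $\{\|x\|\le R,\ |t|\le R\}$. Then the intersections of $Z$ with $\{f=c\}$, $\{f\le c\}$ and $\{f\ge c\}$ are contractible. Over $\{\|x\|\ge R-1\}$, the set $\{f=c\}$ coincides with a horizontal hyperplane.*

**Proof.** We first show that $A=\{0<d<20b\}$ is contractible. Intersecting the convex sets $\{d_i<20b\}$ with $\{t>0\}$ does not change their nerve, so $U\cap\{t>0\}$ is contractible. The set $A$ is obtained from it by deleting $P$, which has codimension at least three. By general position, $A$ is connected and simply connected.

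The one-point compactification of $C_0\cup P$ is contractible, so $\{d>0\}$ is acyclic by Alexander duality. The Mayer–Vietoris sequence of $\mathbb R^m=U\cup\{d>0\}$ now shows that $A$ is acyclic. Hence $A$ is contractible.

Along $X_0$, the function $d$ increases in $A$ at rate at least $c_0$, and the speed is at most one. So each maximal trajectory in $A$ runs from $d=0$ to $d=20b$. By (3.3) and Lemma 4.1, it crosses $\{f=c\}$ exactly once. That level set is therefore a deformation retract of $A$.

Where $\|x\|\ge R-1$, the trajectories are vertical and $\nabla f=e$ on the level set, which is therefore horizontal. The entire level set lies in $|t|<R$, so it deformation retracts onto its intersection with $Z$.

Thus $Z$ is the union of its two sides along a contractible set. Van Kampen's theorem and the Mayer–Vietoris sequence show that both sides are contractible. □

The next lemma supplies a nonlinear substitute for the Tikhonov term used with $P_0$ problems [9].

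**Lemma 4.3.** *Let $m=6$. There are a smooth vector field $X$ on $\mathbb R^6$ and a smooth map $\Psi:\mathbb R^6\to\mathbb R^6$, with $\|\Psi\|\le1$, having the following properties.*

(a) *$X=X_0$ on $\{5b\le\hat d\le15b\}$, and $X=e$ where $|t|\ge R$.*

(b) *Let $g(v)=(g_1(x_1),\dots,g_5(x_5),g_6(v))$ be $C^1$. Suppose that $g_1,\dots,g_5$ are nondecreasing and constant on $[-R,R]$, and that $X\cdot\nabla g_6\ge0$. Then $\nabla(g+\lambda\Psi)$ is nonsingular everywhere for every $\lambda>0$.*

**Proof.** Let $Z$ be the cylinder, and put $W_-=Z\cap\{\hat d\le5b\}$ and $W_+=Z\cap\{\hat d\ge15b\}$. By Lemma 4.2, each is a compact contractible smooth 6-dimensional cobordism with contractible ends. Vertical segments give a product structure on its side.

The relative h-cobordism theorem [22] says that, for a simply connected h-cobordism of dimension at least six, such a product structure extends over the whole cobordism. Hence $W_\pm$ carries a smooth height function $\theta_\pm$ without critical points, constant on each end and with $e\cdot\nabla\theta_\pm>0$ on the side.

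The convex condition $X\cdot\nabla\theta_\pm>0$ is satisfied by $e$ near $\partial Z$, by $X_0$ near the ends $\hat d=5b$ and $\hat d=15b$, and by $\nabla\theta_\pm$ in the interior. A partition of unity gives a field $X$ that satisfies this condition on $W_\pm$, equals $X_0$ between them, and equals $e$ near $\partial Z$ and outside $Z$. This proves (a).

A trajectory that meets $Z$ enters at the bottom, crosses the three regions in finite time, and leaves at the top. Every trajectory therefore crosses $\{t=-R\}$ exactly once, transversally. Let $(\psi(v),-R)$ be the crossing point of the trajectory through $v$, and let $\tau(v)$ be the signed time from that point to $v$. Then $(\psi,\tau)$ is a diffeomorphism. Moreover, $\ker\nabla\psi=\mathbb RX$, $X\cdot\nabla\tau=1$, and $\psi(v)=x$ for $\|x\|\ge R$. Set
$$\Psi=\tfrac14(\arctan\psi_1,\dots,\arctan\psi_5,\arctan\tau).$$

Let $D=\operatorname{diag}(g_1',\dots,g_5')\ge0$. At each point, either $D=0$ or $\nabla\psi=[\,I\ \ 0\,]$. The first five rows of $\nabla(g+\lambda\Psi)$ are therefore $(D+\lambda D')\nabla\psi$, with $D'$ positive diagonal. Their kernel is $\mathbb RX$, and the last row has positive inner product with $X$. □

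**Theorem 4.1.** *Let $P$ be contractible. The map of type I is admissible. The maps of types II and III have Jacobian consistent smoothing functions whose Jacobians are nonsingular on $\mathbb R^n$ and on $L(\rho)$, respectively.*

**Proof.** *Type I.* Consider the fibre $h^{-1}(y)$. If $y_i\ne1$ for some $i<5$, then $|x_i|>N$. There $h_5=\varphi(t)+10+\chi(t)$ is a nondecreasing surjective function of $t$ alone, so the fibre is a nonempty box.

Otherwise $x$ ranges over $[-N,N]^4$. For $y_5<10$ or $y_5>30$, the fibre is a horizontal cube. For $y_5=10$, $10<y_5<30$ and $y_5=30$, it is the intersection of $[-N,N]^5$ with
$$\{d\le10b\},\qquad\{d=10b+y_5-10\},\qquad\{d\ge10b+20\},$$
respectively. Lemma 4.2 and Theorem 2.1 give admissibility.

For the other types, we define $H^\varepsilon$ for $\varepsilon\le1$ and put $H^\varepsilon=H^1$ for $\varepsilon>1$.

*Type II.* Let $g$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\varepsilon$. Put $H^\varepsilon(z)=(g(v)+\varepsilon\Psi(v),w)$. Then (1.3) holds. For fixed $v$ and small $\varepsilon$, we have $\nabla g(v)\in\partial_Ch(v)$, which gives Jacobian consistency.

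The first five components of $g$ have the form required in Lemma 4.3. The vector $\nabla g_6(v)$ is an average of vectors
$$\varphi'(t')e+\chi'(d(v'))\nabla\ell_{ij},$$
where $\|v'-v\|\le1$ and $d=d_i=\ell_{ij}$ near $v'=(x',t')$. If $\varphi'(t')\ne0$, then $|t|\ge R$ and $X(v)=e$. If $\chi'(d(v'))\ne0$, then $d(v)$, $d_i(v)$ and $\ell_{ij}(v)$ lie in $[9b,11b]$. In that case $(i,j)\in I(v)$ and $X(v)=X_0(v)$. Hence $X\cdot\nabla g_6\ge0$, and Lemma 4.3 applies.

*Type III.* We add $\Psi$ to a smoothing function of Chen–Mangasarian type [4]:
$$H^\varepsilon(z)=z-p_\varepsilon(z-Mz-q)+\varepsilon(\Psi(v),0),$$
where $p_\varepsilon$ acts componentwise. Then (1.3) holds with $\mu=\sqrt n+1$. For fixed $z$ and small $\varepsilon$, the Jacobian of the first two terms belongs to $\partial_CH(z)$. Thus $H^\varepsilon$ is Jacobian consistent.

Fix $z\in L(\rho)$ and put $r_j=w_j-p_\varepsilon(u_j)$ for every gate. Then $|r_j|\le\rho+1$. With these constants, equations (3.2) define a smooth graph over $v$ that passes through $z$. Any null vector of $\nabla H^\varepsilon(z)$ is tangent to this graph. By (3.5), the first six components of $H^\varepsilon$ on the graph near $z$ equal $g+\varepsilon\Psi$, where, up to additive constants,
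$$g_i=\varphi_\varepsilon(x_i)\quad(i\le5),\qquad g_6=\varphi_\varepsilon(t)+\chi_\varepsilon(\tilde d(v)).$$
Here $\varphi_\varepsilon$ and $\chi_\varepsilon$ are $\varphi$ and $\chi$ with $p_\varepsilon$ in place of the positive part.

Both functions are nondecreasing, and $\varphi_\varepsilon$ vanishes on $[-R,R]$. If $\chi_\varepsilon'(\tilde d)\ne0$, then $\tilde d\in[9b,11b]$ and $\hat d\in[7b,13b]$. There $X=X_0$, so $X\cdot\nabla\tilde d>0$ by Lemma 4.1. Thus $X\cdot\nabla g_6\ge0$. By Lemma 4.3, the $v$ part of the null vector is zero. Being tangent to the graph, the whole vector is zero. □

## 5. Lower bounds

In this section, $P$ is any test polyhedron and $H$ is of type I, II or III. Call a $C^1$ map $G:\mathbb R^n\to\mathbb R^n$ a *unit approximation* of $H$ if $\|G-H\|\le1$ on $L(13)$. Put
$$\Omega=\{z:2\le\|H(z)\|\le13\},\qquad\delta(G)=\min_{z\in\Omega}\|\nabla G(z)^{\mathrm T}G(z)\|.$$
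A positive lower bound on this gradient drives the global convergence proof in [24]; see inequality (3.8) there. We show that such a bound also yields a finite certificate that $P$ is contractible.

**Lemma 5.1.** *There is an algorithm that, given $P$ and an integer $j\ge1$, halts and either accepts or rejects. If it accepts, then $P$ is contractible. It accepts whenever some unit approximation satisfies $\delta(G)\ge1/j$.*

**Proof.** Compute rational polygonal loops $\gamma:[0,1]\to P\cup[v^*,0]$, based at $v^*$, that generate the fundamental group. They also generate $\pi_1(U)\cong\pi_1(P)$, and $\|h\|\le\sqrt{105}<11$ along them. Choose an integer $J\ge135j$ that bounds their Lipschitz constants.

Let $\Pi$ be the set of sequences $(v_0,\dots,v_{2J})$ such that $v_0=v^*$, all segments $[v_{i-1},v_i]$ lie in $U$, and $v_{2J}\in\{t<0\}$. This set is semialgebraic. The algorithm accepts if, for every generator $\gamma$, the sequence
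$$\bigl(\gamma(0),\gamma(1/J),\dots,\gamma(1),v^*,\dots,v^*\bigr) \tag{5.1}$$
lies in the path component of the constant sequence. This is decidable [2].

Suppose that the algorithm accepts. Close each polygon in $\Pi$ by the segment from its last vertex to $v^*$, which lies in $\{t<0\}\subset U$. Then (5.1) is null-homotopic in $U$. It is also linearly homotopic to $\gamma$ in $U$. So $P$ is simply connected, and hence contractible.

Now suppose that $\delta(G)\ge1/j$, and put $g=\|G\|$. On the compact set $\Omega$ we have $1\le g\le14$ and $\|\nabla g\|\ge1/(14j)$. Hence there is a smooth vector field $Y$ on $\mathbb R^n$ with $\|Y\|\le1$ and
$$Y\cdot\nabla g\le-1/(15j)\qquad\text{on }\Omega.$$

Start a trajectory at a point $z$ with $\|H(z)\|<11$, so that $g(z)<12$. As long as $g\ge3$, the trajectory stays in $\Omega$ and $g$ decreases. It therefore first reaches $\{g\le3\}$ at a time $T(z)\le135j$. The time $T$ is continuous, because $Y$ crosses $\{g=3\}$ transversally. Also $T(z(v^*))=0$. By (3.4), the projection of this trajectory to $\mathbb R^m$ lies in $\{d<12b\}$ and ends in $\{t<0\}$.

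For $u\in[0,1]$, list the points $\gamma(iu/J)$ for $0\le i\le J$. Follow them by the points of the projected trajectory from $z(\gamma(u))$ at times $iT(z(\gamma(u)))/J$ for $1\le i\le J$. Consecutive points are at distance at most one, and $d$ is nonexpansive. The list therefore belongs to $\Pi$. It depends continuously on $u$, is constant for $u=0$, and equals (5.1) for $u=1$. Thus the algorithm accepts. □

**Theorem 5.1.** *Fix $\alpha\in(0,\frac12)$.*

(a) *For each fixed $n\ge5$, admissibility of rational piecewise affine maps of $\mathbb R^n$ is undecidable. This holds even for proper maps with a unique zero at which Assumption 3 is satisfied.*

(b) *No algorithm decides from rational $M,q,z_0$ whether the map (1.2) has a smoothing function for which Assumptions 1–3 hold.*

(c) *Let $\Phi$ be a computable function with positive integer values. For each $n\ge5$ in (a), and also in (b), there is a positive instance $H$ with the following property. Every unit approximation $G$ has a point $z\in L(13)$ at which*
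$$\|G(z)\|\ge1,\qquad\|\nabla G(z)^{\mathrm T}G(z)\|<\frac1{\Phi(|H|)}.$$
*In particular, the smallest singular value of $\nabla G(z)$ is less than $1/\Phi(|H|)$. In case (b), this point lies in $L_0$.*

*For $n\ge6$ and for LCPs, these statements remain true if positive instances are required to have a Jacobian consistent smoothing function satisfying the assumptions.*

**Proof.** Use type I for $n=5$, type II for $n\ge6$, and type III for LCPs. The equations are computable from $P$. By Lemma 3.2 and (3.6), Assumptions 1 and 3 always hold.

If $P$ is contractible, Theorem 4.1 supplies the required smoothing function. If it is not, Lemma 5.1 gives $\delta(G)=0$ for every unit approximation. Since $G\ne0$ on $\Omega$, the Jacobian $\nabla G$ is then singular somewhere in $\Omega\subset L_0$. Hence every smoothing function violates Assumption 2 as soon as $\mu\varepsilon\le1$. Lemma 3.1 now proves (a) and (b).

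Suppose that (c) fails for one of the classes. Then every contractible $P$ gives an equation with a unit approximation satisfying $\delta(G)\ge1/\Phi(|H|)$. The algorithm of Lemma 5.1, run with $j=\Phi(|H|)$, would then decide whether $P$ is contractible. This contradicts Lemma 3.1. □

We close with the scope of these results. Any decidable sufficient condition for Assumptions 1–3 must omit some LCPs on which the method of [24], with a suitable smoothing function, converges globally and superlinearly. Weakening Assumption 2 to the absence of stationary points of $\|H^\varepsilon\|^2$ with nonzero residual does not remove the obstruction, since Lemma 5.1 uses only that property.

Theorem 5.1(c) concerns the constants available to a convergence analysis. It is not a lower bound on the number of iterations, and the solutions of our examples are explicit. For $n\le5$ we have treated Assumptions 1–3 as stated in [24], and we make no claim that the smoothing functions in those dimensions are also Jacobian consistent.
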